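# Exact limits of shrinkage for large integrated covariance matrices under volatility feedback

Claude

*Autonomous unpublished manuscript*

## Summary

Realized covariance needs no model for volatility, but the efficiency theory for its high-dimensional shrinkage versions restricts how volatility reacts to prices. We determine what shrinkage achieves without this restriction, for $p$ driftless Itô processes observed without noise at $n$ regular times, under squared Frobenius loss. Suppose that $p/n\to c>0$, the average spot variance is at most one, and the eigenvalues of the integrated covariance matrix have variance at most $\delta$. We find the exact limiting minimax risk as the bounds on the spot eigenvalues are relaxed. For $c\leqslant1$ it is $\min(\delta,c)$, so no method beats the better of realized covariance and a multiple of the identity. Intermediate shrinkage helps precisely when $c>1$ and $1<\delta<2c-1$. We also prove that an estimator which is asymptotically never worse than realized covariance under bounded volatility must asymptotically coincide with it in a broad class of regular models. A known bound on the dispersion of the spot eigenvalues restores a gain. We obtain this gain with a time-weighted estimator, which is asymptotically minimax when $p\to\infty$, $p/n\to0$ and the bound is proportional to $p/n$.

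*Some key words*: Admissibility; High dimension; Leverage effect; Minimax risk; Nonlinear shrinkage; Realized covariance.

## 1. Introduction

With a fixed number $p$ of assets, the realized covariance matrix of $n$ intraday returns is consistent for the integrated covariance matrix, however volatility depends on past prices (Jacod & Protter, 1998). Consistency is lost when $p/n\to c>0$. For independent and identically distributed returns, the standard remedy is to shrink the sample eigenvalues, linearly or nonlinearly (Ledoit & Wolf, 2004, 2012; Lam, 2016). This needs no structure in the covariance matrix, and asymptotically it does no harm.

Lam et al. (2017) carried nonlinear shrinkage over to intraday data. They worked in the class of Zheng & Li (2011), where covolatility is a scalar process times a fixed matrix, and took the scalar to be deterministic. Later work treats noisy prices within this class (Wang et al., 2019), changing correlations with a blockwise oracle as benchmark (Lam & Feng, 2018), and the unconditional covariance of parametric dynamic models (Ding & Zheng, 2022). Christensen et al. (2021) obtain rates of convergence under low rank, with lower bounds derived from constant volatility. Liu et al. (2025) note that under unrestricted stochastic volatility even the relation between the realized and integrated spectra is unknown.

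This leaves open whether the benefit of shrinkage is model-free, as realized covariance is. We answer the question for driftless prices, regular noise-free observations and Frobenius loss. Volatility may be any bounded adapted process, and we call its dependence on past price shocks feedback.

Theorem 1 gives the exact minimax risk for every $c>0$ under a bound on the dispersion of the integrated spectrum, in the limit of weak bounds on the spot eigenvalues. The answer has a phase transition at $p=n$. Theorem 2 shows that every conditionally Gaussian model with bounded, slowly changing volatility has a statistically indistinguishable twin in which realized covariance is nearly the conditional mean of the estimand. In the twin, shrinkage does harm. Theorems 3 and 4 show how much can be recovered from a bound on the dispersion of the spot spectrum, with sharp constants when $p/n\to0$.

Our main construction samples directions without replacement from hidden urns. The idea that hidden information can alter conditional moments while leaving the observed law unchanged is familiar from Kyle (1985). The lower bounds in Theorem 4 use a matrix version of the feedback code of Schalkwijk & Kailath (1966).

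## 2. Framework and methodology

### 2·1. Integrated and realized covariance matrices

For $p\times p$ matrices write
$$\tau(A)=p^{-1}\mathrm{tr}(A),\quad \langle A,B\rangle=\tau(A^{\rm T}B),\quad \|A\|^2=\langle A,A\rangle,\quad A^\circ=A-\tau(A)I .$$
For symmetric $A$, the quantity $\|A^\circ\|^2$ is the variance of the eigenvalues, which we call the dispersion. The spectral norm is $\|\cdot\|_{\rm op}$ and the Euclidean norm is $|\cdot|$.

A model $P$ is a filtered probability space carrying a $p$-dimensional Brownian motion $W$ and a log-price
$${\rm d}X_t=\Theta_t\,{\rm d}W_t\quad(0\leqslant t\leqslant1),$$
with $\Theta$ progressively measurable. As usual in stochastic volatility, the filtration may be larger than that of the prices. Put $C_t=\Theta_t\Theta_t^{\rm T}$. The data are $x=(x_1,\ldots,x_n)$, where $x_\ell=X_{\ell/n}-X_{(\ell-1)/n}$. The integrated and realized covariance matrices and their difference are
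$$\Sigma=\int_0^1C_t\,{\rm d}t,\qquad S=\sum_{\ell=1}^nx_\ell x_\ell^{\rm T},\qquad M=S-\Sigma .$$
An estimator is any measurable function of $x$, and its risk is $R(\hat\Sigma,P)=E_P\|\hat\Sigma-\Sigma\|^2$.

### 2·2. Linear shrinkage and feedback

For $0\leqslant k\leqslant1$, let $\hat\Sigma_k=kS+(1-k)\tau(S)I$. Its error is $kM^\circ-(1-k)\Sigma^\circ+\tau(M)I$, so
$$R(\hat\Sigma_k,P)=k^2E\|M^\circ\|^2+(1-k)^2E\|\Sigma^\circ\|^2-2k(1-k)E\langle M^\circ,\Sigma^\circ\rangle+E\tau(M)^2. \tag{1}$$
With deterministic volatility the cross term vanishes. If $E\|M\|^2\leqslant c$ and $\|\Sigma^\circ\|^2\leqslant\delta$, the first two terms can then be reduced to $\delta c/(\delta+c)$, as in Ledoit & Wolf (2004). Under feedback, later volatility can respond to earlier estimation errors, and the cross term is of leading order.

### 2·3. Time-weighted shrinkage estimator

Feedback makes the order of the observations relevant. For a tuning parameter $r>0$, define
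$$\tilde\Sigma_r=\sum_{\ell=1}^n\Big\{k_\ell\,x_\ell x_\ell^{\rm T}+(1-k_\ell)\frac{|x_\ell|^2}{p}I\Big\},\qquad k_\ell=\frac{\ell}{\ell+\nu},\qquad \nu=\frac{n}{e^r-1}. \tag{2}$$
This estimator shrinks early returns more strongly than late ones. It is positive definite whenever $x\neq0$ and needs no eigendecomposition.

## 3. Asymptotic theory and practical implementation

*Assumption* 1. Almost surely, $K^{-1}I\leqslant C_t\leqslant KI$ for all $t$.

*Assumption* 2. For all $t$, $E\tau(C_t)^2\leqslant1$.

Assumption 1 is the eigenvalue condition of Lam et al. (2017), and Assumption 2 fixes the units. Among models satisfying both, define the classes
$$\mathcal P_n(\delta,K)=\big\{E\|\Sigma^\circ\|^2\leqslant\delta\big\},\qquad \mathcal S_n(\delta,K)=\Big\{\int_0^1E\|C_t^\circ\|^2\,{\rm d}t\leqslant\delta\Big\}.$$
By Jensen's inequality, $\mathcal S_n(\delta,K)\subset\mathcal P_n(\delta,K)$. Let $\Sigma_\ell=\int_{(\ell-1)/n}^{\ell/n}C_t\,{\rm d}t$ and $D_\ell=x_\ell x_\ell^{\rm T}-\Sigma_\ell$.

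**Lemma 1.** *Under Assumptions 1 and 2, the $D_\ell$ are martingale differences. With $c_n=(p/n)[\{1+K(2/p)^{1/2}\}^2+K^2/p]$,*
$$E\|D_\ell\|^2\leqslant\frac{c_n}{n},\qquad E\tau(M)^2\leqslant\frac{2K^2}{np},\qquad E\langle M,\Sigma\rangle\geqslant-\frac12E\|\Sigma\|^2-\frac{K^2}{2n}.$$

The last inequality comes from positive semidefiniteness. Substituting it into (1) leads to
$$\rho(\delta,c)=\min_{0\leqslant k\leqslant1}\{ck^2+(1-k)\delta+k(1-k)\}=\begin{cases}\delta-\dfrac{(\delta-1)^2}{4(c-1)},&1<\delta<2c-1,\\[2mm] \min(\delta,c),&\text{otherwise.}\end{cases} \tag{3}$$
In the first case, which requires $c>1$, the minimizer is $k^*=(\delta-1)/\{2(c-1)\}$. In the second we take $k^*=0$ if $\delta\leqslant c$ and $k^*=1$ if $\delta>c$. Our first theorem shows that no estimator, linear or not, improves on this bound.

**Theorem 1.** *Let $p/n\to c\in(0,\infty)$ and $\delta>0$.*

(i) *For every $K$, $\limsup_n\sup_{P\in\mathcal P_n(\delta,K)}R(\hat\Sigma_{k^*},P)\leqslant\rho(\delta,c)$.*

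(ii) *For every $\epsilon>0$ there is a finite $K$ such that, for all large $n$, some $Q_n\in\mathcal P_n(\delta,K)$ satisfies $\inf_{\hat\Sigma}R(\hat\Sigma,Q_n)\geqslant\rho(\delta,c)-\epsilon$.*

*Thus the minimax risk over $\mathcal P_n(\delta,K)$ tends to $\rho(\delta,c)$ as $n\to\infty$ and then $K\to\infty$.*

The lower bound holds even for a statistician who knows the model $Q_n$. When $\delta=c\leqslant1$, shrinkage halves the risk under deterministic volatility, whereas under feedback realized covariance is minimax.

One might still hope to shrink only when the data look benign. The next theorem rules this out. It concerns sequences of laws $P_n$ for the returns that are regular in the following sense.

*Assumption* 3. Under $P_n$, $x_\ell=n^{-1/2}A_\ell z_\ell$, where the $z_\ell$ are independent $N(0,I)$ vectors. The $p\times p$ matrix $A_\ell$ is a function of $z_1,\ldots,z_{\ell-1}$ and of a random element $\zeta$ independent of $z=(z_1,\ldots,z_n)$. For a fixed $K_0$, $K_0^{-1}I\leqslant A_\ell A_\ell^{\rm T}\leqslant K_0I$. Finally,
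$$\omega(h)=\limsup_n\max_{1\leqslant i\leqslant hn}\frac1n\sum_{\ell=i+1}^nE\|A_\ell-A_{\ell-i}\|^2\to0\quad(h\to0).$$

This covers constant volatility, and the model of Lam et al. (2017) with regular sampling and a fixed scalar volatility function. It also allows changing correlations and volatility that depends on past returns.

**Theorem 2.** *Let $p/n\to c\in(0,\infty)$, let $P_n$ satisfy Assumption 3, and let $0<\epsilon<1$. There are a finite $K$ and, for all large $n$, models $Q_n$ satisfying Assumption 1 with the following properties.*

(i) *The total variation distance between the laws of $x$ under $P_n$ and $Q_n$ tends to zero.*

(ii) *We have $E_{Q_n}\|E_{Q_n}(\Sigma\mid x)-S\|^2\leqslant\epsilon^2$, and every estimator satisfies*
$$R(\hat\Sigma,Q_n)\geqslant R(S,Q_n)+(1-\epsilon)E_{Q_n}\|\hat\Sigma-S\|^2-\epsilon. \tag{4}$$

**Corollary 1.** *Let $p/n\to c\in(0,\infty)$. Suppose that $\limsup_n\{R(\hat\Sigma,Q_n)-R(S,Q_n)\}\leqslant0$ for every $K$ and every sequence $Q_n$ satisfying Assumption 1. Then $\|\hat\Sigma-S\|\to0$ in probability under every sequence satisfying Assumption 3.*

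In this sense there is no model-free Stein effect. For example, take $C_t=I$ under $P_n$, so that $\|S-I\|^2\to c$ in probability. The estimator of Lam et al. (2017) is consistent here, under the conditions of their Lemma 1. By (i), (4) and Fatou's lemma, its risk in the twin model exceeds that of $S$ by at least $(1-\epsilon)c-\epsilon-o(1)$.

More generally, let $U$ contain the eigenvectors of $S$, and consider the oracle $\Sigma_{\rm or}=U\,\mathrm{diag}(U^{\rm T}\Sigma U)U^{\rm T}$ in a deterministic-volatility model satisfying Assumption 3. By orthogonality, its gain in loss over $S$ equals $\|\Sigma_{\rm or}-S\|^2$. Suppose that this gain converges in probability to a constant, and that $\|\hat\Sigma-\Sigma_{\rm or}\|\to0$ in probability. The same argument shows that in the twin model $\hat\Sigma$ loses essentially as much as it gained.

A guaranteed gain becomes possible when the spot dispersion has a known bound.

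**Theorem 3.** *Fix $r>0$ and $K\geqslant1$, and let $n,p\to\infty$ at any relative rate. Then*
$$\sup_{P\in\mathcal S_n(rp/n,\,K)}R(\tilde\Sigma_r,P)\leqslant\{1-e^{-r}+o(1)\}\,p/n .$$

Assumptions 1 and 2 imply $E\|C_t^\circ\|^2\leqslant K$. If $K$ is known, Theorem 3 therefore gives a worst-case risk below $c$, by a margin of about $ce^{-K/c}$. This is why $K$ must be arbitrary in Theorem 1(ii).

When $p/n$ is small, however, the full effect of feedback appears with spot eigenvalues arbitrarily close to one.

**Theorem 4.** *Fix $r>0$ and any $K>1$. If $p\to\infty$ and $p/n\to0$, then*
$$\frac np\inf_{\hat\Sigma}\sup_{P\in\mathcal S_n(rp/n,\,K)}R(\hat\Sigma,P)\to1-e^{-r},\qquad \frac np\inf_{\hat\Sigma}\sup_{P\in\mathcal P_n(rp/n,\,K)}R(\hat\Sigma,P)\to\min(r,1).$$

To use (2), one supplies a bound $\delta$ on the average spot dispersion, in units where the average variance is one, and sets $r=n\delta/p$. Some outside information of this kind is unavoidable. By Corollary 1, no data-driven tuning keeps the gain of shrinkage in regular models while being harmless in all models.

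## 4. Numerical comparison

Table 1 evaluates the formulae above; no simulation is involved.

Table 1. *Limiting worst-case risk divided by $p/n$, for dispersion bound $\delta=rp/n$*

| Restriction on volatility | $r=0.5$ | $r=1$ | $r=1.5$ | $r=2$ | $r=4$ |
|---|---|---|---|---|---|
| Deterministic, linear shrinkage | 0.33 | 0.50 | 0.60 | 0.67 | 0.80 |
| Spot dispersion, estimator (2) | 0.39 | 0.63 | 0.78 | 0.86 | 0.98 |
| Integrated dispersion, minimax, $c=4$ | 0.48 | 0.81 | 0.98 | 1 | 1 |
| Integrated dispersion, minimax, $c\leqslant1$ | 0.50 | 1 | 1 | 1 | 1 |

The guaranteed relative gain is $1/(1+r)$ in the first row and $e^{-r}$ in the second. In the last two rows it vanishes at a finite value of $r$.

The second row is an upper bound for every $c$ and is exact when $p/n\to0$. We have not determined the minimax constant over $\mathcal S_n$ for fixed $c>0$. Our classes impose no continuity on $t\mapsto C_t$, and we do not treat other loss functions.

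## Supplementary material

We write $v(Z\mid Y)=E\|Z-E(Z\mid Y)\|^2$, so that the smallest risk in a given model is $v(\Sigma\mid x)$. A probability is called negligible if it is $O(n^{-a})$ for every $a$.

### S1. Proofs of Lemma 1 and Theorem 1(i)

Let $Y_t=X_t-X_{(\ell-1)/n}$ on the $\ell$th interval. Itô's formula gives $D_\ell=\int(Y_t\,{\rm d}X_t^{\rm T}+{\rm d}X_t\,Y_t^{\rm T})$, which is a martingale difference. Moreover,
$$E(\mathrm{tr}\,D_\ell)^2=4E\int Y_t^{\rm T}C_tY_t\,{\rm d}t\leqslant2K^2p/n^2 .$$
Summing over $\ell$ gives the bound on $E\tau(M)^2$.

Since $|x_\ell|^2=\mathrm{tr}\,\Sigma_\ell+\mathrm{tr}\,D_\ell$, Minkowski's inequality and Assumption 2 give $(E|x_\ell|^4)^{1/2}\leqslant(p/n)\{1+K(2/p)^{1/2}\}$. Positive-semidefinite matrices have nonnegative inner products, so $\|D_\ell\|^2\leqslant|x_\ell|^4/p+K^2/n^2$. This proves the first bound.

For the third bound, $E\langle D_\ell,\Sigma_j\rangle=0$ when $j<\ell$, and $\langle D_\ell,\Sigma_j\rangle\geqslant-\langle\Sigma_\ell,\Sigma_j\rangle$ always. Hence
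$$E\langle M,\Sigma\rangle\geqslant-\sum_{\ell\leqslant j}E\langle\Sigma_\ell,\Sigma_j\rangle=-\frac12E\|\Sigma\|^2-\frac12\sum_\ell E\|\Sigma_\ell\|^2,$$
and $\|\Sigma_\ell\|\leqslant K/n$. This proves Lemma 1.

On $\mathcal P_n(\delta,K)$ we have $E\|\Sigma\|^2\leqslant1+\delta$ and $E\|M\|^2\leqslant c_n\to c$. Also $E\langle M^\circ,\Sigma^\circ\rangle=E\langle M,\Sigma\rangle+o(1)$ uniformly. So (1) is at most
$$ck^2+(1-k)^2\delta+k(1-k)(1+\delta)+o(1),$$
which is the expression minimized in (3), up to $o(1)$. ∎

### S2. Two constructions

*Embedding.* A *scheme* consists of the following objects.

- A random element $\xi$, and integers $d_\ell=d_\ell(\xi)\geqslant\alpha n$ for a fixed $\alpha>0$.
- Vectors $u_\ell$ and $g_\ell$, all independent given $\xi$, with $u_\ell$ uniform on the sphere of radius $d_\ell^{1/2}$ in $\mathbb R^{d_\ell}$ and $g_\ell\sim N(0,I_p)$.
- Matrices $F_\ell$ and $\Gamma_\ell$, of sizes $p\times d_\ell$ and $p\times p$, that are functions of $\xi$ and $(u_j,g_j)_{j<\ell}$.

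Put
$$x_\ell^*=n^{-1/2}(F_\ell u_\ell+\Gamma_\ell g_\ell),\qquad C_\ell^*=F_\ell F_\ell^{\rm T}+\Gamma_\ell\Gamma_\ell^{\rm T},\qquad\Sigma^*=n^{-1}\sum_\ell C_\ell^* .$$

**Lemma 2.** *Suppose that $K^{-1}I\leqslant\Gamma_\ell\Gamma_\ell^{\rm T}\leqslant KI/3$ always, and that $\max_\ell\|F_\ell\|_{\rm op}^2\leqslant K/3$ except with negligible probability. Let $\epsilon_n=n^{-1/4}$. The scheme can be coupled with a model satisfying Assumption 1 so that $C_t\leqslant(1+\epsilon_n)C_\ell^*$ on the $\ell$th interval and, except with negligible probability,*
$$x=x^*,\qquad\|\Sigma-\Sigma^*\|_{\rm op}\leqslant K\epsilon_n .$$

*Proof.* Given $\xi$, take independent Brownian motions $B^\ell$ and $\bar B^\ell$ of dimensions $d_\ell$ and $p$. Let $T_\ell$ be the first time at which $|B^\ell|^2=d_\ell$, and realize the scheme with $u_\ell=B^\ell(T_\ell)$ and $g_\ell=\bar B^\ell(1)$. Let $F_\ell'=F_\ell$ if $\|F_\ell\|_{\rm op}^2\leqslant K/3$, and $F_\ell'=0$ otherwise.

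For $t=(\ell-1+s)/n$ with $0\leqslant s\leqslant1$, define
$$X_t-X_{(\ell-1)/n}=n^{-1/2}\big[F_\ell'B^\ell\{\min((1+\epsilon_n)s,T_\ell)\}+\Gamma_\ell\bar B^\ell(s)\big].$$
Let the filtration contain $\xi$, the entire Brownian paths of the completed intervals, and the current paths up to times $(1+\epsilon_n)s$ and $s$. Then $X$ is a continuous martingale with
$$C_t=(1+\epsilon_n)F_\ell'F_\ell'^{\rm T}1\{(1+\epsilon_n)s<T_\ell\}+\Gamma_\ell\Gamma_\ell^{\rm T}.$$
The bounds on $C_t$ follow, and $W=\int C_t^{-1/2}{\rm d}X_t$ is a Brownian motion by Lévy's characterization.

Writing $d=d_\ell$, Lévy's maximal inequality and the usual chi-squared tail bound give
$$\mathrm{pr}(|T_\ell-1|>\epsilon_n\mid\xi)\leqslant\mathrm{pr}\Big(\chi^2_d<\frac d{1+\epsilon_n}\Big)+2\,\mathrm{pr}\Big(\chi^2_d\geqslant\frac d{1-\epsilon_n}\Big)\leqslant6e^{-d\epsilon_n^2/32}.$$
So, except with negligible probability, $|T_\ell-1|\leqslant\epsilon_n$ and $F_\ell'=F_\ell$ for every $\ell$. On that event $x_\ell=x^*_\ell$ and $n\Sigma_\ell=T_\ell F_\ell F_\ell^{\rm T}+\Gamma_\ell\Gamma_\ell^{\rm T}$. ∎

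*Urns.* An urn is a $p\times m$ matrix $G$, included in $\xi$. Let $O=(o_1,\ldots,o_m)$ be an independent Haar orthogonal matrix whose columns are revealed one at a time. The $j$th draw is $Go_j$.

Given the earlier columns, $o_j$ is uniform on the unit sphere of their orthogonal complement, which has dimension $d=m-j+1$. If the columns of $O'$ form an orthonormal basis of that complement, the draw has the form $Fu$ required in a scheme, with $F=d^{-1/2}GO'$. Its conditional covariance is
$$FF^{\rm T}=\frac1{m-j+1}\sum_{i=j}^m(Go_i)(Go_i)^{\rm T}. \tag{5}$$
The sum of (5) over the first $b'$ draws is
$$\sum_{i=1}^mH_{\min(i,b')}(Go_i)(Go_i)^{\rm T},\qquad H_j=\sum_{i=1}^j\frac1{m-i+1}, \tag{6}$$
and the weights in (6) add up to $b'$.

A *chain* makes $N=Jb$ draws $y_1,\ldots,y_N$ from urns $G_0,\ldots,G_J$, where $b<m$. An independent phase $a$, uniform on $\{0,\ldots,b-1\}$, is included in $\xi$. The chain draws $a$ times from $G_0$, then $b$ times from each of $G_1,\ldots,G_{J-1}$, and finally $b-a$ times from $G_J$. We write $Y_\ell$ for the conditional covariance (5) of $y_\ell$, and $\pi(\ell)$ for the position of this draw within its urn.

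The columns of $(G_0,\ldots,G_J)$ will be either independent standard Gaussian vectors or a scaled Haar orthonormal frame. In both cases $(G_0O_0,\ldots,G_JO_J)$ has the same law as $(G_0,\ldots,G_J)$ and is independent of $a$. Its columns are exchangeable, so **the draws $y=(y_1,\ldots,y_N)$ are independent of the phase**.

We keep $J$ fixed as $n\to\infty$, with $m$ of order $n$ and $b/m\to\theta\in(0,1)$. For $\ell\geqslant b$ the position $\pi(\ell)$ is uniform on $\{1,\ldots,b\}$. For $\ell<b$ it is the minimum of $\ell$ and such a uniform variable. Hence $\kappa_\ell=EH_{\pi(\ell)}$ satisfies
$$\kappa_\ell=\bar\kappa\ \ (\ell\geqslant b),\qquad0\leqslant\kappa_\ell\leqslant\bar\kappa\ \ (\ell<b),\qquad\bar\kappa=\frac1b\sum_{i=1}^b\frac{b-i+1}{m-i+1}\leqslant1. \tag{7}$$
Uniformly in $j\leqslant b$, $H_j=-\log(1-j/m)+o(1)$. Riemann sums therefore give
$$\bar\kappa\to\kappa=\kappa(\theta)=1+\frac{(1-\theta)\log(1-\theta)}{\theta},\qquad\frac1b\sum_{i=1}^mH_{\min(i,b)}^2\to2\kappa. \tag{8}$$
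For the second limit, note that $\int_0^\theta\log^2(1-u)\,{\rm d}u+(1-\theta)\log^2(1-\theta)$ and $2\theta\kappa(\theta)$ both vanish at zero and have derivative $-2\log(1-\theta)$. The expansion $\kappa(\theta)=\sum_{i\geqslant1}\theta^i/\{i(i+1)\}$ shows that $\kappa$ is continuous and increasing, that $\kappa(\theta)<\theta$, and that $\kappa(\theta)\to1$ as $\theta\to1$.

### S3. Proof of Theorem 1(ii)

*Step* 1: *one chain.* Let $V\subset\mathbb R^p$ have dimension $q\geqslant(J+1)m$ and projection $\Pi_V$. Fill the urns with distinct vectors from a Haar orthonormal basis of $V$, multiplied by $p^{1/2}$. Then $\tau(Y_\ell)=1$ and $\|Y_\ell\|_{\rm op}\leqslant p/(m-b)=O(1)$. Put $\Psi_V=n^{-1}\sum_{\ell\leqslant N}Y_\ell$.

By (6), the nonzero eigenvalues of $\Psi_V$ are $p/n$ times the nonzero weights, which depend only on $a$. Given $a$ and $y$, the undrawn vectors form a scaled Haar frame in the orthogonal complement $V'$ of the draws within $V$. Since $a$ is independent of $y$,
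$$E(\Psi_V\mid y)=\frac1n\sum_{\ell=1}^N\kappa_\ell y_\ell y_\ell^{\rm T}+\frac pn\,\frac{N-\sum_\ell\kappa_\ell}{q-N}\,\Pi_{V'},\qquad E\Psi_V=\frac{pN}{nq}\Pi_V .$$

Write $\approx$ for equality up to an error that vanishes when $n\to\infty$ and then $J\to\infty$. All but two urns supply $b$ draws, and the weights in those two are no larger than the corresponding weights in the others. Thus (7) and (8) give
$$E\|\Psi_V\|^2\approx\frac{pN}{n^2}\,2\kappa,\qquad v(\Psi_V\mid y)\approx\frac{pN}{n^2}\Big\{2\kappa-\kappa^2-(1-\kappa)^2\frac N{q-N}\Big\}. \tag{9}$$
Here we used $v(\Psi_V\mid y)=E\|\Psi_V\|^2-E\|E(\Psi_V\mid y)\|^2$ and $N/(q-N)\leqslant b/(m-b)$.

*Step* 2: *the case $c>1$.* Take $V=\mathbb R^p$, $\theta\in(1/c,1)$, $b=\lfloor n/J\rfloor$ and $m=\lceil b/\theta\rceil$. For large $J$ and $n$ we have $(J+1)m\leqslant p$, and $N/n\to1$. With $\Psi=\Psi_V$ we have $\tau(\Psi)=N/n$, so (9) gives
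$$E\|\Psi^\circ\|^2\approx2c\kappa-1,\qquad v(\Psi\mid y)\approx c-\frac{c^2(1-\kappa)^2}{c-1}.$$
If $\delta_0=2c\kappa-1$, the last expression equals $\delta_0-(\delta_0-1)^2/\{4(c-1)\}$. Because $\kappa(1/c)<1/c$, every $\delta_0\in[1,2c-1)$ arises from some $\theta$. The endpoint $2c-1$ is approached as $\theta\to1$.

*Step* 3: *the case $c\leqslant1$.* Fix an integer $L$ and let $L'=\lfloor L/c\rfloor\geqslant L$. By the Schur–Horn theorem (Horn, 1954), some rank-$L$ projection on $\mathbb R^{L'}$ has constant diagonal. Factorizing it gives unit vectors $e_1,\ldots,e_{L'}\in\mathbb R^L$ with $\sum_ie_ie_i^{\rm T}=(L'/L)I_L$.

Let $q=\lfloor p/L\rfloor$ and $V_i=e_i\otimes\mathbb R^q\subset\mathbb R^{Lq}\subset\mathbb R^p$. Run independent chains in $V_1,\ldots,V_{L'}$, one after another, with $m=\lfloor q/(J+1)\rfloor$ and $b=\lfloor\theta m\rfloor$. For large $n$ they use $L'N\leqslant\theta p/c<n$ draws. Also $N/q\approx\theta$ and $L'N/n\approx\chi$, where $\chi=\theta cL'/L$.

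Put $\Psi=\sum_i\Psi_{V_i}$, and let $y$ denote all the draws. The matrix $E\Psi$ is a bounded multiple of the projection onto $\mathbb R^{Lq}$, so its dispersion tends to zero. The trace of $\Psi$ is nonrandom, and variances add over independent chains. Hence
$$E\|\Psi^\circ\|^2\approx c\chi(2\kappa-\theta),\qquad v(\Psi\mid y)\approx c\chi\Big\{2\kappa-\kappa^2-\frac{(1-\theta)\log^2(1-\theta)}\theta\Big\}.$$
Both expressions tend to $c=\rho(c,c)$ as $\theta\to1$ and $L\to\infty$.

*Step* 4: *conclusion.* Let $\delta_0$ be the point of $[\min(1,c),\max(c,2c-1)]$ nearest to $\delta$. By Steps 2 and 3, fixed values of the parameters bring $E\|\Psi^\circ\|^2$ and $v(\Psi\mid y)$ within any prescribed distance of $\delta_0$ and $\rho(\delta_0,c)$, for all large $n$.

Put $\lambda_0^2=\min(1,\delta/\delta_0)$. By (3), $\lambda_0^2\delta_0\leqslant\delta$ and $\lambda_0^2\rho(\delta_0,c)=\rho(\delta,c)$. Choose $\lambda<\lambda_0$ close to $\lambda_0$, and $0<\eta<1-\lambda$. Consider the scheme
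$$x_\ell^*=n^{-1/2}(\lambda^{1/2}y_\ell+\eta^{1/2}g_\ell),$$
with $y_\ell=0$ after the last draw. It has $\Sigma^*=\lambda\Psi+\eta I$, and
$$v(\Sigma^*\mid x^*)\geqslant v(\Sigma^*\mid y,g)=\lambda^2v(\Psi\mid y).$$

Lemma 2 applies with some fixed $K$. The resulting model satisfies Assumption 2 for large $n$, because $\tau(C_t)\leqslant(1+\epsilon_n)(\lambda+\eta)$. The matrices $\Sigma$ and $\Sigma^*$ lie between $0$ and $KI$, and so does a version $f(x)$ of $E(\Sigma\mid x)$. Therefore
$$E\|\Sigma^\circ\|^2=\lambda^2E\|\Psi^\circ\|^2+o(1),\qquad v(\Sigma\mid x)=E\|f(x^*)-\Sigma^*\|^2+o(1)\geqslant\lambda^2v(\Psi\mid y)+o(1).$$
Choosing first $\lambda$ and then the other parameters makes the first quantity at most $\delta$ and the second at least $\rho(\delta,c)-\epsilon$. ∎

### S4. Proofs of Theorem 2 and Corollary 1

Take a chain whose urns have independent $N(0,1)$ entries, with $b=\lceil n/J\rceil$ and $m=\lceil b/\theta\rceil$, and keep its first $n$ draws. Include in $\xi$ an independent element $\zeta$ distributed as in Assumption 3. For $0<\lambda<1$, put
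$$z_\ell=\lambda^{1/2}y_\ell+(1-\lambda)^{1/2}g_\ell,\qquad x_\ell^*=n^{-1/2}A_\ell z_\ell,$$
with $A_\ell$ computed from $\zeta,z_1,\ldots,z_{\ell-1}$ as under $P_n$. The $z_\ell$ are independent $N(0,I)$ vectors, so $x^*$ has exactly the law $P_n$.

This is a scheme with $C_\ell^*=A_\ell\{\lambda Y_\ell+(1-\lambda)I\}A_\ell^{\rm T}$. Except with negligible probability, every urn has $\|G_i\|_{\rm op}\leqslant2(p^{1/2}+m^{1/2})$ (Davidson & Szarek, 2001). So Lemma 2 provides a model $Q_n$, with a fixed $K$, that satisfies (i).

Given $a$, the vectors of the urns other than $y_1,\ldots,y_n$ are standard Gaussian and independent of $(\zeta,y_1,\ldots,y_n,g)$. The latter collection is also independent of $a$. By (5),
$$E(Y_\ell\mid\zeta,y_1,\ldots,y_n,g)=I+\sum_{j=\ell}^nw_{\ell j}(y_jy_j^{\rm T}-I),\qquad w_{\ell j}=E\,\frac{1\{\text{draws }\ell,j\text{ share an urn}\}}{m-\pi(\ell)+1}.$$
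Here $w_{\ell j}\leqslant1/(m-b)$, $w_{\ell j}=0$ for $j-\ell\geqslant b$, and $\sum_{\ell\leqslant j}w_{\ell j}=\kappa_j\leqslant1$.

Let $Z_j=z_jz_j^{\rm T}-I$ and $S^*=\sum_jx_j^*x_j^{*\rm T}$. Since $E(y_jy_j^{\rm T}-I\mid\zeta,z)=\lambda Z_j$, we obtain $E(\Sigma^*\mid\zeta,z)-S^*=n^{-1}\sum_j\Delta_j$, where
$$\Delta_j=\lambda^2\sum_{\ell\leqslant j}w_{\ell j}(A_\ell Z_jA_\ell^{\rm T}-A_jZ_jA_j^{\rm T})-(1-\lambda^2\kappa_j)A_jZ_jA_j^{\rm T}.$$
The $\Delta_j$ are martingale differences in the filtration of $(\zeta,z_1,\ldots,z_j)$.

For fixed matrices $A$ and $B$,
$$E\|AZ_jB^{\rm T}\|^2\leqslant p^{-1}E(|Az_j|^2|Bz_j|^2)\leqslant3p\|A\|^2\|B\|^2 .$$
Apply this conditionally on the past, and use the Cauchy–Schwarz inequality in the sum over $\ell$. The result is
$$E\|\Delta_j\|^2\leqslant24pK_0\sum_{\ell\leqslant j}w_{\ell j}E\|A_\ell-A_j\|^2+6pK_0^2(1-\lambda^2\kappa_j)^2 .$$
The data $x^*$ are a function of $(\zeta,z)$. Jensen's inequality, (7) and Assumption 3 therefore show that $s_n^2=E\|E(\Sigma^*\mid x^*)-S^*\|^2$ satisfies
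$$\limsup_ns_n^2\leqslant24cK_0\frac{\theta}{1-\theta}\,\omega(1/J)+6cK_0^2\{(1-\lambda^2\kappa)^2+1/J\}.$$
Choose $\lambda$ and $\theta$ close to one, and then $J$ large, so that this bound is below $\epsilon^2$.

It remains to pass from the scheme to $Q_n$. Let $h(x)=E(\Sigma\mid x)-S$, using a version of the conditional mean that lies between $0$ and $KI$. The fourth moments of $\|S\|$, $\|S^*\|$ and $\|\Sigma^*\|$ grow at most polynomially in $n$, so negligible events contribute $o(1)$ below. With $t_n^2=E\|h(x^*)\|^2$, Lemma 2 gives $E\|h(x)\|^2=t_n^2+o(1)$ and
$$E\|h(x)\|^2=E\langle h(x),\Sigma-S\rangle\leqslant E\langle h(x^*),\Sigma^*-S^*\rangle+K\epsilon_nt_n+o(1)\leqslant t_n(s_n+K\epsilon_n)+o(1).$$
Thus $E\|h(x)\|^2\leqslant\epsilon^2$ for large $n$.

For an estimator with finite risk,
$$R(\hat\Sigma,Q_n)-R(S,Q_n)=E\|\hat\Sigma-S\|^2-2E\langle\hat\Sigma-S,h(x)\rangle\geqslant(1-\epsilon)E\|\hat\Sigma-S\|^2-\epsilon^{-1}E\|h(x)\|^2 .$$
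This proves (4), which is trivial when the risk is infinite.

Under the hypothesis of Corollary 1, (4) gives $\limsup_nE_{Q_n}\|\hat\Sigma-S\|^2\leqslant\epsilon/(1-\epsilon)$. By (i) and Markov's inequality, $\limsup_nP_n(\|\hat\Sigma-S\|>t)\leqslant\epsilon/\{(1-\epsilon)t^2\}$ for each $t>0$. Now let $\epsilon\to0$. ∎

### S5. Proof of Theorem 3

Let $U_0=0$ and
$$U_\ell=U_{\ell-1}+k_\ell D_\ell^\circ-(1-k_\ell)\Sigma_\ell^\circ,$$
so that $\tilde\Sigma_r-\Sigma=U_n+\tau(M)I$. We use the inequality $\|A+B\|^2/(\alpha+\beta)\leqslant\|A\|^2/\alpha+\|B\|^2/\beta$ with
$$A=U_{\ell-1}+k_\ell D_\ell^\circ,\quad B=-(1-k_\ell)\Sigma_\ell^\circ,\quad\alpha=k_\ell,\quad\beta=k_{\ell+1}-k_\ell .$$
Here $(1-k_\ell)^2/\beta=\nu(\ell+1+\nu)/(\ell+\nu)\leqslant\nu+1$. Since $D_\ell$ is a martingale difference, Lemma 1 gives
$$\frac{E\|U_\ell\|^2}{k_{\ell+1}}\leqslant\frac{E\|U_{\ell-1}\|^2}{k_\ell}+\frac{k_\ell c_n}n+(\nu+1)E\|\Sigma_\ell^\circ\|^2 .$$
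By the Cauchy–Schwarz inequality, $\sum_\ell E\|\Sigma_\ell^\circ\|^2\leqslant rp/n^2$ on $\mathcal S_n(rp/n,K)$. Summing over $\ell$,
$$E\|U_n\|^2\leqslant k_{n+1}\Big(\frac{c_n}n\sum_{\ell=1}^nk_\ell+\frac{\nu+1}n\,\frac{rp}n\Big).$$
Now $k_{n+1}\to1-e^{-r}$, $n^{-1}\sum_\ell k_\ell\to1-r/(e^r-1)$, $(\nu+1)/n\to1/(e^r-1)$ and $nc_n/p\to1$. The bound is therefore $\{1-e^{-r}+o(1)\}p/n$. Finally, $E\tau(M)^2=o(p/n)$ by Lemma 1. ∎

### S6. Proof of Theorem 4

The upper bounds follow from Theorem 3, and from (1) and Lemma 1 with $k=0$ or $k=1$.

*Step* 1: *a feedback recursion.* Fix $s>0$, $0<\gamma\leqslant1$ and a small $\epsilon>0$. Put $N=\lfloor\gamma n\rfloor$ and $\nu=N/(e^s-1)$. Let $\phi$ clip the eigenvalues of a symmetric matrix to $[-\epsilon,\epsilon]$. Let $B_0$ be a centred isotropic Gaussian element of the space of symmetric matrices, with $E\|B_0\|^2=p/\nu$. For $\ell\leqslant N$, generate conditionally on the past
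$$z_\ell\sim N(0,V_\ell),\qquad V_\ell=I+\phi(B_{\ell-1}),\qquad B_\ell=B_{\ell-1}-\frac{z_\ell z_\ell^{\rm T}-I}{\nu+\ell}.$$
This is realized by the model with $C_t=\lambda V_\ell$ on the $\ell$th interval, where $\lambda=(1+\epsilon)^{-2}$ and $x_\ell=(\lambda/n)^{1/2}z_\ell$. Since $K>1$, Assumptions 1 and 2 hold for small $\epsilon$. Each difference $B_\ell-B_0$ is a function of the data.

*Step* 2: *moments.* With $\mu=\nu+\ell$, write $B_\ell=Y-Z$, where
$$Y=B_{\ell-1}-\phi(B_{\ell-1})/\mu,\qquad Z=(z_\ell z_\ell^{\rm T}-V_\ell)/\mu .$$
The eigenvalues of $Y$ are no larger in modulus than the corresponding eigenvalues of $B_{\ell-1}$. Conditionally on the past, $Z$ has mean zero, $E\tau(Z^4)=O(p^3/n^4)$, and
$$\mu^2E(Z^2)=\mathrm{tr}(V_\ell)V_\ell+V_\ell^2\leqslant(p+1)(1+\epsilon)^2I .$$
It follows that $E\|B_\ell\|^2=O(p/n)$ uniformly in $\ell$.

Expand $\tau\{(Y-Z)^4\}$, and use $\tau(YZYZ)\leqslant\tau(Y^2Z^2)$ and $2|\tau(YZ^3)|\leqslant\tau(Y^2Z^2)+\tau(Z^4)$. This gives
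$$E\tau(B_\ell^4)\leqslant E\tau(Y^4)+8E\tau(Y^2Z^2)+3E\tau(Z^4)\leqslant E\tau(B_{\ell-1}^4)+O(p^2/n^3).$$
The Gaussian matrix $B_0$ has $E\tau(B_0^4)=O(p^2/n^2)$, so the same bound holds uniformly for all $B_\ell$. For any random symmetric $B$ with $E\tau(B^4)=O(p^2/n^2)$,
$$E\|B-\phi(B)\|^2\leqslant E\langle B,B-\phi(B)\rangle\leqslant\epsilon^{-2}E\tau(B^4)=o(p/n). \tag{10}$$

Next, $\|Y\|^2\leqslant(1-1/\mu)^2\|B_{\ell-1}\|^2+2\langle B_{\ell-1},B_{\ell-1}-\phi(B_{\ell-1})\rangle/\mu$. By (10),
$$\mu^2E\|B_\ell\|^2\leqslant(\mu-1)^2E\|B_{\ell-1}\|^2+\{(1+\epsilon)^2+o(1)\}p .$$
Summing gives, uniformly in $\ell\leqslant N$,
$$E\|B_\ell\|^2\leqslant\{(1+\epsilon)^2+o(1)\}\frac p{\nu+\ell}. \tag{11}$$

*Step* 3: *information.* The mutual information $\mathcal I$ between $B_0$ and $z=(z_1,\ldots,z_N)$ is at most the mean Kullback–Leibler divergence of the law of $z$ given $B_0$ from the standard Gaussian law. We have $u-\log(1+u)\leqslant u^2/\{2(1-\epsilon)\}$ for $|u|\leqslant\epsilon$, and $\sum_{\ell=0}^{N-1}(\nu+\ell)^{-1}\to s$. So by the chain rule and (11),
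$$\mathcal I\leqslant\frac12\sum_{\ell=1}^NE\,\mathrm{tr}(V_\ell-I-\log V_\ell)\leqslant\frac{p^2}4\{s_\epsilon+o(1)\},\qquad s_\epsilon=\frac{s(1+\epsilon)^2}{1-\epsilon}.$$
The Gaussian rate-distortion bound (Cover & Thomas, 2006, Ch. 10) states that the mean squared error for an isotropic Gaussian vector of dimension $d$ is at least its total variance times $e^{-2\mathcal I/d}$. With $d=p(p+1)/2$ this yields
$$v(B_0\mid z)\geqslant\frac pN\{(e^s-1)e^{-s_\epsilon}+o(1)\}. \tag{12}$$

*Step* 4: *the class $\mathcal S_n$.* Take $\gamma=1$ and $s=r$. By (11), the average spot dispersion is at most $\{(1+\epsilon)^{-2}+o(1)\}rp/n$. The model therefore belongs to $\mathcal S_n(rp/n,K)$ for large $n$.

By (10), $\Sigma/\lambda$ is the sum of $B_0$, a function of the data, and a remainder of mean square $o(p/n)$. Hence (12) gives
$$\liminf_n\,(n/p)\,v(\Sigma\mid x)\geqslant\lambda^2(e^r-1)e^{-s_\epsilon}.$$
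The right-hand side tends to $1-e^{-r}$ as $\epsilon\to0$.

*Step* 5: *the class $\mathcal P_n$.* Take $\gamma<\min(r,1)$ and any $s$. The matrix
$$T=-\frac1{n-N}\sum_{\ell=1}^N(B_{\ell-1}-B_N)$$
is a function of $z$, and $E\tau(T^4)=O(p^2/n^2)$ by Minkowski's inequality. On the last $n-N$ intervals set $C_t=\lambda\{I+\phi(T)\}$. Given $z$, the returns on these intervals are independent of $B_0$.

By (10), $\Sigma/\lambda$ equals $I+(N/n)B_N$ up to a remainder of mean square $o(p/n)$. So (11) gives $E\|\Sigma^\circ\|^2\leqslant\{\gamma+o(1)\}p/n$, and the model belongs to $\mathcal P_n(rp/n,K)$ for large $n$. By (12),
$$\liminf_n\,(n/p)\,v(\Sigma\mid x)\geqslant\lambda^2\gamma(e^s-1)e^{-s_\epsilon}.$$
Let $\epsilon\to0$, then $s\to\infty$, and finally $\gamma\to\min(r,1)$. ∎
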